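\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\def\Q{{\mathcal Q}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{It Is Undecidable Whether Feedback Increases the Size of Zero-Error Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shannon determined the zero-error capacity of every discrete memoryless channel with noiseless
feedback. Deppe and Lebedev observed that for some wraparound channels an optimal algorithm
does not use the feedback. We prove that no algorithm decides, given a finite $q$-ary channel
graph, whether feedback increases the maximal size of a zero-error code at some block length.
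The first such block length has no computable bound in terms of $q$. If different inputs may
have the same error-free output, the question is also undecidable for every fixed number
$t\geq2$ of errors and for every fixed error fraction $\tau>0$. These statements concern code
sizes, not capacities. For regular channel graphs we show that a finite-state zero-error code
without feedback reaches the volume bound if and only if there is a perfect code of length one.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In many systems the sender can find out what the receiver got. A memory cell, for instance, can
be read after it has been written. Such feedback has a price, and so one wants to know for which
channels it allows larger codes.

Shannon showed in \cite{S56} that noiseless feedback leaves the ordinary capacity of a discrete
memoryless channel unchanged. He also expressed the zero-error capacity with feedback by a
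linear program. Berlekamp \cite{B68} and Zigangirov \cite{Z76} found the optimal rate of binary
codes with feedback for every fraction of errors. Deppe and Lebedev \cite{DL20} considered
$q$-ary channels whose possible errors are given by a bipartite graph. They determined the
optimal rate with feedback for wraparound channels of magnitude $r\leq q/2-1$, and for
$(r+1)$-regular graphs with $q>r^2+r+1$. For wraparound channels and large error fractions they
point out that the feedback can be ignored if $r+1$ divides $q$. For $q=5$ and $r=1$ it cannot
be ignored, by the theorem of Lov\'asz \cite{L79}. Code sizes at finite lengths, with different
amounts of feedback, were studied for particular channels in \cite{LVLD22,VLL23}.

It is natural to ask for a description of all channel graphs for which feedback is useless, in
the sense that it does not increase the number of messages at any block length. We prove that,
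for zero-error codes, there is no description which can be checked by an algorithm. This
remains true within a family of channels for which the optimal number of messages with feedback
is known: it equals $\frac27k^n$ at every block length $n$, where $k$ is an absolute constant.

Undecidability results are known for channels with memory \cite{EP18} and for networks
\cite{Li23}. Boche and Deppe \cite{BD20} showed that the zero-error capacity cannot be computed
from real transition probabilities. In our problem there is one sender, one receiver and no
memory, and the channel is given by a finite matrix of zeros and ones. Alon and Lubetzky
\cite{AL06} showed that the sizes of optimal zero-error codes can grow very irregularly, and
asked whether one can decide if the zero-error capacity exceeds a given number. Our question is
a different one, and we do not answer theirs.

In the channels which we construct, each input consists of a letter and a label. The letters
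carry the information. The labels can take over the task of the feedback, provided that they
change in a prescribed way when an earlier letter changes. The main step is to show that every
code which is as large as the best code with feedback has to use its labels in this way. We then
choose the labels so that such a code describes a tiling of a large square.

The paper has the following structure. Section~2 contains the definitions. In Section~3 we
introduce the channels with labels, give algorithms with and without feedback, and characterize
when they are equally good. In Section~4 we construct channels from tile sets and prove the main
results, Theorems~\ref{tiles} and~\ref{main}. In Section~5 we return to the regular channel
graphs of \cite{DL20}. Section~6 discusses partial feedback and the questions which we leave
open.

\section{Codes with and without feedback}

A \emph{channel} $\Delta$ has a finite input alphabet $\X$ and a finite output alphabet $\Y$.
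For every $x\in\X$ we are given the set $S(x)\subseteq\Y$ of possible outputs and one
\emph{correct output} in $S(x)$. Every other element of $S(x)$ counts as an error. A
\emph{$q$-ary channel graph} is a channel with $\X=\Y$ and $|\X|=q$ in which the correct output
of $x$ is $x$. This is the model of \cite{DL20}. In a general channel, different inputs may have
the same correct output.

\begin{Definition}
A coding algorithm of length $n$ with feedback chooses the input $x_a$ as a function of the
message and of the outputs $y_1,\dots,y_{a-1}$. It corrects $t$ errors if no output word can
arise from two different messages with at most $t$ errors each. We denote the maximal number of
messages by $M_f(n,t)$. If the inputs depend only on the message, we speak of a code without
feedback and denote the maximum by $M(n,t)$.
\end{Definition}

Clearly $M(n,t)\leq M_f(n,t)$, with equality for $n=1$ and for $t=0$. For $t=n$ the errors are
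unrestricted, and we get the \emph{zero-error codes} of \cite{S56}.

\begin{Example}
Let $\X=\Y=\Z_5$ and $S(x)=\{x,x+1\}$. For $n=1$ and $n=2$ the maximal sizes of zero-error codes
are $2$ and $5$, with or without feedback. If we distribute $12$ messages over the five inputs
as $2,3,2,3,2$, then every output leaves at most five of them. Hence $M_f(3,3)\geq12$, whereas
$M(3,3)\leq5^{3/2}<12$ by \cite{L79}. Thus feedback first helps at length $3$.
\end{Example}

For zero-error codes the general model reduces to channel graphs.

\begin{Lemma}\label{square}
From every channel one can compute a $q$-ary channel graph which has the same numbers $M(n,n)$
and $M_f(n,n)$ for all $n$.
\end{Lemma}
{\bf Proof:} Let $\Q$ be the disjoint union of $\X$ and $\Y$. Put $S'(x)=S(x)\cup\{x\}$ for
$x\in\X$ and $S'(y)=\Q$ for $y\in\Y$. In an algorithm for the new channel we may replace every
input from $\Y$ by a fixed input from $\X$, because this only removes possible outputs. The
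result works for the old channel. Conversely, an algorithm for the old channel works for the new
one if a received symbol $x\in\X$ is read as the old correct output of $x$. Neither step
introduces feedback.\qed

\medskip
All graphs below are finite, undirected and without loops, and $\sim$ denotes adjacency. A
\emph{homomorphism} $H\to T$ is a map of the vertices which sends edges to edges. In the
\emph{Cartesian power} $H^{\square m}$, two words of length $m$ are adjacent if they differ in
exactly one position and their entries there are adjacent in $H$. In the \emph{product}
$L\times F$ we have $(v,f)\sim(v',f')$ if $v\sim v'$ and $f\sim f'$. The set of all neighbours
of the vertices of $A$ is denoted by $N(A)$.

\section{Algorithms for channels with labels}

\begin{Definition}
Let $p\geq3$. A graph $H$ is $p$-tight if it has exactly $p$ independent sets of maximum size
and these sets partition its vertices. We call them the classes of $H$.
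\end{Definition}

A $p$-tight graph is not bipartite, because every independent set contains at most a third of
its vertices. Furthermore, \emph{any two classes $C,C'$ induce a connected graph}. Otherwise we
could exchange $C$ and $C'$ on one component. This would give two new independent sets of total
size $2|C|$, and both would be of maximum size. In particular $H$ is connected.

Let $H$ be a $p$-tight graph with $k$ vertices, which we call \emph{letters}. Let $T$ be a
triangle-free graph with at least one edge, whose vertices we call \emph{labels}. Two pairs
$(\lambda,i),(\mu,j)\in V(T)\times V(H)$ are \emph{separated} if
\[
i\neq j\quad\text{and}\quad
\bigl(\,\lambda\sim\mu,\ \text{ or }\ \lambda=\mu\text{ and }i\not\sim j\,\bigr).
\]

\begin{Definition}
The channel $\Delta(H,T)$ has the input alphabet $V(T)\times V(H)$. Its outputs are the letters
and the sets $\{x,x'\}$ of two different inputs which are not separated. The correct output of
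$x=(\lambda,i)$ is the letter $i$. The other elements of $S(x)$ are the outputs $\{x,x'\}$ which
contain $x$.
\end{Definition}

Thus $S(x)$ and $S(x')$ are disjoint if and only if $x$ and $x'$ are separated. We first solve
the problem with feedback, using Shannon's method of reducing the list of possible messages.

\begin{Lemma}\label{feedback}
A set of pairwise separated inputs of $\Delta(H,T)$ has at most $2k/p$ elements. The sets of
this size are the sets $(\{\lambda\}\times C)\cup(\{\mu\}\times C')$, where $\lambda\sim\mu$ and
$C,C'$ are different classes. For all $n,t\geq1$ we have
\[
M_f(n,t)=\tfrac2p\,k^n .
\]
\end{Lemma}
{\bf Proof:} The labels in a separated set are pairwise equal or adjacent, so there are at most
two of them. All letters are different, and the letters which belong to one label are independent
in $H$. This gives the first two statements and the case $n=1$.

Let $n\geq2$. At least a fraction $1/k$ of the messages start with the same letter. If this
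letter is received, they all remain possible and no error has been used. Hence
$M_f(n,t)\leq kM_f(n-1,t)$, which gives the upper bound. For the lower bound fix two labels
$\lambda,\mu$ and distribute $\frac2pk^n$ messages evenly over the $2k$ inputs in
$\{\lambda,\mu\}\times V(H)$. Every output can come from at most two of these inputs. So at most
$\frac2pk^{n-1}$ messages remain, and both sides know them. By induction this algorithm corrects
any number of errors.\qed

\medskip
In the next algorithm the labels replace the feedback.

\begin{Lemma}\label{direct}
If there is a homomorphism $\varphi:H^{\square n}\to T$, then $M(n,t)=\frac2pk^n$ for all
$t\geq1$.
\end{Lemma}
{\bf Proof:} Number the classes by $\Z_p$ and let $\kappa(i)$ be the number of the class of $i$.
Fix an edge $i_0i_1$ of $H$. The messages are the words $z=(z_0,z_1,\dots,z_n)$ of letters with
\[
z_0\in\{i_0,i_1\},\qquad \kappa(z_0)+\kappa(z_1)+\dots+\kappa(z_n)=0 .
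\]
There are $\frac2pk^n$ of them. In position $a=1,\dots,n$ we send $(\lambda_a,z_a)$, where
\[
\lambda_a=\varphi(z_0,\dots,z_{a-1},i_0,\dots,i_0).
\]
Let $z\neq z'$, and let $a\geq0$ be the first index with $z_a\neq z_a'$. If $z_a\not\sim z'_a$,
then $a\geq1$ and the labels in position $a$ are equal. So the two inputs in this position are
separated. If $z_a\sim z'_a$, then $\kappa(z_a)\neq\kappa(z'_a)$, and the check sum shows that
the words differ again. Let $b>a$ be the next index at which they differ. The two arguments of
$\varphi$ in position $b$ are adjacent in $H^{\square n}$. Hence the labels in position $b$ are
adjacent, and the inputs are separated. The code therefore corrects any number of errors. The
upper bound follows from Lemma~\ref{feedback}.\qed

\medskip
Now we show that every code of this size contains a homomorphism.

\begin{Lemma}\label{converse}
Assume that $T$ has no odd cycle of length at most $19$. Let $t\geq2$, $m\geq1$ and $n\geq2m$.
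If $M(n,t)=\frac2pk^n$, then there is a homomorphism $H^{\square m}\to T$.
\end{Lemma}
{\bf Proof:} Distances and diameters of sets of labels are measured in $T$. A set of diameter at
most $9$ induces a bipartite graph. Indeed, colour it by the parity of the distance from one of
its elements. An edge inside a colour class would give an odd closed walk of length at most $19$.

Take a code of size $\frac2pk^n$. If the letters of two code words differ in at most two
positions, then the code words are separated in one of these positions. Otherwise they would have
a common output word with at most two errors each. In particular a code word is determined by its
letters, and we regard the code as a subset of $V(H)^n$ whose points carry labels.

An \emph{$a$-line} is obtained by fixing the letters in all positions except $a$. The code words
on an $a$-line are pairwise separated in position $a$. The $k^{n-1}$ different $a$-lines
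partition $V(H)^n$, so by Lemma~\ref{feedback} each of them contains exactly $2k/p$ code words.
In position $a$ their letters form two classes, each class has a single label, and these two
labels are adjacent. We call them the \emph{labels of the line}.

\smallskip
\emph{Step 1: one plane.} An \emph{$(a,b)$-plane} is obtained by fixing the letters outside two
positions $a,b$. Let $\Lambda_a$ and $\Lambda_b$ be the sets of labels which its code words use
in these positions. Any two code words of the plane have labels at distance at most $1$ in
position $a$ or in position $b$.

One of the sets $\Lambda_a,\Lambda_b$ has diameter at most $3$. To see this, suppose that the
$b$-labels of two code words $y,y'$ have distance at least $3$. Then their $a$-labels have
distance at most $1$. The $b$-label of any code word of the plane has distance at least $2$ from
that of $y$ or from that of $y'$. So its $a$-label is within distance $1$ of the $a$-label of $y$
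or of $y'$, and $\Lambda_a$ has diameter at most $3$.

We say that \emph{$a$ drives $b$} in the plane if $\Lambda_a$ has diameter at most $3$. Write the
points of the plane as $(i,j)$, where $i$ is the letter in position $a$. We claim:
\begin{itemize}
\item[$(*)$] If $a$ drives $b$, then there are homomorphisms $f_0,f_1:H\to T$ such that, for
every letter $i$, the labels of the $b$-line $\{i\}\times V(H)$ are $f_0(i)$ and $f_1(i)$.
\end{itemize}

Fix a proper colouring of $\Lambda_a$ with the colours $0$ and $1$. The \emph{colour} of a code
word is the colour of its $a$-label. By the description of the lines, the code words of the plane
form a union of \emph{blocks} $B=C\times D$, where $C$ and $D$ are classes. We call $C$ the
column and $D$ the row of $B$. Every row and every column contains exactly two blocks. Inside $B$
the colour depends only on $j$. The $b$-label depends only on $i$, and we denote it by
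$\mu_B(i)$. At every $j\in D$ the two blocks of the row $D$ have different colours.

Let $B=C\times D$ and $B'=C'\times D'$ be blocks with $C\neq C'$ and $D\neq D'$. We call them
\emph{linked} if there is an edge $jj'$ with $j\in D$, $j'\in D'$ such that $B$ at $j$ and $B'$
at $j'$ have the same colour. In this case let $ii'$ be any edge with $i\in C$, $i'\in C'$. The
code words $(i,j)$ and $(i',j')$ are not separated in position $a$, since their letters are
adjacent and their labels are not. So they are separated in position $b$. As $j\sim j'$, we get
\begin{equation}\label{link}
\mu_B(i)\sim\mu_{B'}(i')\quad\text{for all edges $ii'$ with $i\in C$, $i'\in C'$.}
\end{equation}
Such an edge exists, and the two labels of a $b$-line are adjacent. Since $T$ has no triangle,
\emph{no block is linked to both blocks of a column}.

Suppose that the colour is not constant on a block $B=C\times D$. Then $B$ is linked to every
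block $C'\times D'$ with $C'\neq C$ and $D'\neq D$. For otherwise the colours would give a proper
colouring of the connected bipartite graph on $D\cup D'$, and this is constant on $D$. Since
$p\geq3$, some column has no block in the row $D$. Both of its blocks are linked to $B$, a
contradiction. Hence every block has one colour.

There are now $p$ blocks of each colour, one in every row. Two blocks of the same colour in
different columns are linked. If both blocks of a column had the same colour, a third block of
this colour would be linked to both. So every column has one block of each colour. For
$\delta\in\{0,1\}$ put $f_\delta(i)=\mu_B(i)$, where $B$ is the block of colour $\delta$ in the
column of $i$. By (\ref{link}) these maps are homomorphisms. This proves $(*)$.

As $H$ is not bipartite, $(*)$ shows that $\Lambda_b$ has diameter greater than $9$ whenever $a$
drives $b$. In particular, in every plane exactly one of the two positions drives the other.

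\smallskip
\emph{Step 2: parallel planes.} Let $a$ drive $b$ in a plane $P$. Let $P'$ arise from $P$ by
replacing the letter in a third position $c$ by an adjacent letter. An $a$-line of $P'$ and the
corresponding $a$-line of $P$ lie in a common $(a,c)$-plane. If $a$ drives $c$ there, all labels
of the two lines are within distance $3$. If $c$ drives $a$, then by $(*)$ each label of the
first line is adjacent to a label of the second. So the set $\Lambda_a$ of $P'$ has diameter at
most $3+3+3=9$. Thus $b$ does not drive $a$ in $P'$, and $a$ drives $b$. Since $H$ is connected,
$a$ drives $b$ in all $(a,b)$-planes.

\smallskip
\emph{Step 3: the homomorphism.} Driving defines a tournament on the $n\geq2m$ positions. Hence
some position $b$ is driven by at least $m$ others. Choose $m$ of them, and fix the letters in
all remaining positions except $b$. Every vertex $x$ of $H^{\square m}$ now determines a
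$b$-line. Let $\ell(x)$ be the set of its two labels.

If $x\sim x'$, then every label in $\ell(x)$ has a neighbour in $\ell(x')$ by $(*)$. It has only
one, because $T$ has no triangle. This defines mutually inverse bijections between $\ell(x)$ and
$\ell(x')$, and we can compose these bijections along walks. For a closed walk which changes only
one position, the composition is the identity by $(*)$. For a cycle of length $4$ it is also the
identity, since otherwise $T$ would contain a closed walk of length $5$. Therefore we may exchange
two consecutive steps in different positions without changing the composition. Such exchanges
turn every closed walk into a sequence of closed walks, each of which changes only one position.
So the composition along every closed walk is the identity.

Choose a label in $\ell(x)$ for one vertex $x$ and carry it along walks to all other vertices.
The resulting map is well defined, and it is a homomorphism $H^{\square m}\to T$.\qed

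\medskip
Lemmas~\ref{feedback}, \ref{direct} and~\ref{converse} together give the following
characterization.

\begin{Theorem}\label{char}
Let $H$ be $p$-tight, let $T$ have at least one edge and no odd cycle of length at most $19$, and
let $t\geq2$. The channel $\Delta(H,T)$ satisfies $M(n,t)=M_f(n,t)$ for all $n$ if and only if
every Cartesian power of $H$ has a homomorphism to $T$. The same holds with $t=n$.
\end{Theorem}

\section{Channels from tile sets}

A \emph{tile set} $W$ is a finite nonempty set of unit squares with coloured sides. A tiling of a
subset of $\Z^2$ puts a tile from $W$ on every point, without rotation, so that touching sides
have the same colour. By compactness, $W$ tiles the plane if and only if it tiles every finite
square. We use two classical results.
\begin{itemize}
\item No algorithm decides whether a given tile set tiles the plane (Berger \cite{B66}).
\item For all $g$ and $\eta>0$ there is a graph without cycles of length at most $g$ in which
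every independent set contains less than a fraction $\eta$ of the vertices (Erd\H{o}s
\cite{E59}).
\end{itemize}

We shall construct one graph $H$, and graphs $T_W$, such that the condition of
Theorem~\ref{char} holds exactly if $W$ tiles the plane. Homomorphisms from Cartesian powers and
their relation to Cayley graphs were studied in \cite{HYZ94,LLT98}. The idea of controlling
homomorphisms through a product with a graph of large chromatic number goes back to \cite{GL74};
see also \cite{NZ04}, and \cite{Zhu11} for independent sets in products. Tilings were used for
other homomorphism problems in \cite{La25}.

For an integer $d\geq1$, a \emph{$d$-graph} is a connected graph without cycles of length at most
$19$ in which $|N(A)|\geq d|A|$ for every independent set $A$. An independent set contains at
most a fraction $1/(d+1)$ of its vertices, so its chromatic number exceeds $d$.

\begin{Lemma}\label{product}
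For every $d$ there is a $d$-graph. If $L$ is $p$-tight and $F$ is a $d$-graph with
$d\geq|E(L)|\,(|V(L)|+2)$, then $L\times F$ is $p$-tight.
\end{Lemma}
{\bf Proof:} Take the graph of Erd\H{o}s for $g=19$ and $\eta=1/(d+1)$. As long as the remaining
graph has an independent set $A$ with $|N(A)|<d|A|$, delete $A\cup N(A)$. The union of the sets
$A$ is independent and contains at least a fraction $\eta$ of the deleted vertices. Hence some
vertices remain, and every component of the remaining graph is a $d$-graph.

Let $\alpha$ be the size of the classes of $L$, and let $I$ be independent in $L\times F$. Put
$I_f=\{v:(v,f)\in I\}$, and let $A$ be the set of all $f$ for which $I_f$ is not independent in
$L$. For every edge $vv'$ of $L$, the set $\{f:v,v'\in I_f\}$ is independent in $F$. So $A$ has
an independent subset of size at least $|A|/|E(L)|$, and
\[
|N(A)\setminus A|\geq d\,|A|/|E(L)|-|A|\geq(|V(L)|+1)\,|A| .
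\]
If $I_f$ is a class $C$ and $f'\sim f$, then $I_{f'}\subseteq C$, because every vertex outside
$C$ has a neighbour in $C$. Consequently $|I_f|\leq\alpha-1$ for all $f\in N(A)\setminus A$, and
\[
|I|\leq\alpha\,|V(F)|+|V(L)|\,|A|-|N(A)\setminus A|\leq\alpha\,|V(F)|-|A| .
\]
If $|I|\geq\alpha|V(F)|$, then $A$ is empty and every $I_f$ is a class. Since $F$ is connected,
it is the same class for all $f$. So the independent sets of maximum size are the $p$ sets
$C\times V(F)$.\qed

\medskip
The triangle $K_3$ is $3$-tight. Fix a $15$-graph $F_0$. Then $L_0=K_3\times F_0$ is $3$-tight
and triangle-free. Let $L$ consist of three parts, namely an independent set of size $|V(F_0)|$
and two copies of $L_0$, together with all edges between different parts. Every independent set
lies in one part, so $L$ is $7$-tight.

Let $J$ be a core of $L$ (see \cite{HN04}). This is an induced subgraph such that there is a
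homomorphism $\rho:L\to J$ which is the identity on $J$, and every homomorphism $J\to J$ is an
automorphism. The map $\rho$ keeps each vertex $v$ in its part, since $v\sim\rho(v)$ would imply
$\rho(v)\sim\rho(v)$. Hence $J$ again has three completely joined parts. The first is a single
vertex $o$, because two vertices of this part could be identified. The other two, $J_1$ and
$J_2$, are subgraphs and homomorphic images of $L_0$. So they are triangle-free, connected and not
bipartite. It follows that $|V(J)|\geq11$, and that $o$ is the only vertex adjacent to all others.
Every automorphism of $J$ fixes $o$.

Let $e_v$ be the unit vectors of $\Z_5^{V(J)}$. A \emph{step} is a vector $e_u-e_v$ with
$u\sim v$. Let $G$ be the graph on $\Z_5^{V(J)}$ in which two vectors are adjacent if their
difference is a step. Fix a $d$-graph $F$ with
\[
d\geq|V(G)|^{|V(J)|}\quad\text{and}\quad d\geq|E(L)|\,(|V(L)|+2),
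\]
and put $H=L\times F$. This graph is $7$-tight. None of these choices depends on a tile set.

\begin{Lemma}\label{rigid}
\begin{enumerate}
\item[(i)] Every homomorphism $\psi:J\to G$ has the form $\psi(v)=g+\eps e_{\pi(v)}$, where $g$
is a vector, $\eps=\pm1$ and $\pi$ is an automorphism of $J$.
\item[(ii)] If $\psi,\psi':J\to G$ are homomorphisms with $\psi(v)\sim\psi'(v)$ for all $v$, then
$\psi'-\psi$ is constant.
\item[(iii)] Every homomorphism $J\times F\to G$ has the form $(v,f)\mapsto\psi(v)$ with a
homomorphism $\psi:J\to G$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} We repeatedly use the following fact. For $u\neq v$ and $u'\neq v'$,
\begin{equation}\label{cancel}
(e_u-e_v)-(e_{u'}-e_{v'})\ \text{ can be a step only if }u=u'\text{ or }v=v'.
\end{equation}

(i) Call a set $\{g+\eps e_v:v\in V(J)\}$ a \emph{star}. It induces a copy of $J$. The stars which
contain $0$ are the sets $\{e_u-e_v\}$ in which one of $u,v$ is fixed and the other varies. Two of
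them have at most one further common point. By translation, different stars have at most two
common points.

Every clique of $G$ lies in a star. Indeed, we may assume that it contains $0$. Its other elements
are steps $e_u-e_v$. By (\ref{cancel}) any two of the pairs $(u,v)$ agree in one entry, and hence
all of them agree in the same entry.

Thus $\psi$ maps each triangle $\{o,u,v\}$ with $u\in J_1$ and $v\in J_2$ into a unique star. If we
replace $u$ by a neighbour in $J_1$, or $v$ by a neighbour in $J_2$, the two triangles lie in one
clique, and the star does not change. Since $J_1$ and $J_2$ are connected, $\psi$ maps $J$ into one
star. So $\psi(v)=g+\eps e_{\pi(v)}$ with a homomorphism $\pi:J\to J$, and $\pi$ is an
automorphism.

(ii) Let $\eps,\pi$ and $\eps',\pi'$ belong to $\psi$ and $\psi'$, and put $\sigma=\pi'\pi^{-1}$.
Write $\psi'(o)-\psi(o)=\eps(e_u-e_v)$ with $u\neq v$. Since $\pi$ and $\pi'$ fix $o$, the value of
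$\psi'-\psi$ at $\pi^{-1}(w)$ is
\[
\eps(e_u-e_v)+\eps'(e_{\sigma(w)}-e_o)-\eps(e_w-e_o),
\]
and this is a step for every $w$. Suppose that $\eps'=-\eps$. As $|V(J)|\geq11$, we can choose $w$
with $w,\sigma(w)\notin\{o,u,v\}$. Outside these three coordinates the vector is
$-\eps(e_w+e_{\sigma(w)})$, so it is not a step. Hence $\eps'=\eps$. Now (\ref{cancel}) shows that
$\sigma(w)\neq w$ is possible only for $w=u$ and $w=\sigma^{-1}(v)$. If $\sigma$ were not the
identity, it would exchange these two points, and we would get $v=u$. So $\pi'=\pi$.

(iii) Write the homomorphism as $(v,f)\mapsto\psi_f(v)$. There are at most $d$ maps from $V(J)$ to
$V(G)$, and the chromatic number of $F$ exceeds $d$. So $\psi_f=\psi_{f'}$ for some edge $ff'$, and
this map is a homomorphism $J\to G$. Since $F$ is connected, it suffices to show that
$\psi_{f'}=\psi_f$ whenever $\psi_f$ is a homomorphism and $f'\sim f$.

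Fix $v$ and change the single value $\psi_f(v)$ to $\psi_{f'}(v)$. The new map is again a
homomorphism $J\to G$. By (i) both maps are bijections onto stars. These stars have more than two
common points, so they are equal. Hence $\psi_{f'}(v)=\psi_f(v)$.\qed

\medskip
Fix $v_1\in J_1$ and $v_2\in J_2$, and put $\gamma_1=e_{v_1}-e_o$ and $\gamma_2=e_{v_2}-e_o$. For a
tile set $W$ let $T_W$ have the vertex set
\[
\Z_5^{V(J)}\times\Z_2^{V(F)}\times W .
\]
Two vertices $(g,h,w)$ and $(g',h',w')$ are adjacent if the following conditions hold.
\begin{enumerate}
\item The vector $g'-g$ is a step, and $h'-h=e_f+e_{f'}$ for an edge $ff'$ of $F$.
\item If $g'-g=\gamma_1$, then $w'$ fits to the right of $w$. If $g'-g=-\gamma_1$, then $w'$ fits
to the left of $w$.
\item If $g'-g=\gamma_2$, then $w'$ fits above $w$. If $g'-g=-\gamma_2$, then $w'$ fits below $w$.
\end{enumerate}

\begin{Lemma}\label{grid}
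The graph $T_W$ has an edge and no odd cycle of length at most $19$. If $W$ tiles a square of side
$n+1$, then there is a homomorphism $H^{\square n}\to T_W$. If there is a homomorphism
$H^{\square 2s}\to T_W$, then $W$ tiles a square of side $s+1$.
\end{Lemma}
{\bf Proof:} Every step other than $\pm\gamma_1,\pm\gamma_2$ gives edges of $T_W$. An odd cycle of
length at most $19$ would give an odd number of edges of $F$, at most $19$, whose vectors
$e_f+e_{f'}$ sum to zero. The edges which occur an odd number of times form a nonempty subgraph
with even degrees. This subgraph contains a cycle of length at most $19$, which is impossible.

Let $\theta:\{0,\dots,n\}^2\to W$ be a tiling. For a vertex $((u_1,f_1),\dots,(u_n,f_n))$ of
$H^{\square n}$, let $n_1$ and $n_2$ count the positions $a$ with $\rho(u_a)=v_1$ and with
$\rho(u_a)=v_2$. Map this vertex to
\[
\Bigl(\sum_a e_{\rho(u_a)},\ \sum_a e_{f_a},\ \theta(n_1,n_2)\Bigr).
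\]
Condition~1 holds along every edge. If the first component increases by $\gamma_1$, then one value
$\rho(u_a)$ changes from $o$ to $v_1$. So $n_1$ increases by one and $n_2$ is unchanged. This gives
condition~2, and condition~3 follows in the same way.

Conversely, take a homomorphism $H^{\square2s}\to T_W$ and restrict it to
$(J\times F)^{\square2s}$. Let $g$ be its first component. We apply Lemma~\ref{rigid}(iii) to one
position at a time. This shows that $g$ does not depend on the entries from $F$, and that it is a
homomorphism $J^{\square2s}\to G$. Fix a position $a$. By Lemma~\ref{rigid}(ii) and the
connectedness of $J$, the restrictions of $g$ to the different $a$-lines differ only by constants.
By Lemma~\ref{rigid}(i) there is therefore an edge $u_au'_a$ of $J$ with the following property.
Changing position $a$ from $u_a$ to $u'_a$ increases $g$ by $\gamma_1$ if $a\leq s$, and by
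$\gamma_2$ if $a>s$, whatever the other entries are.

Fix an edge $ff'$ of $F$. For $0\leq i,j\leq s$ let $x^{ij}$ have the entry $(u'_a,f')$ in the
positions $a\leq i$ and $s<a\leq s+j$, and the entry $(u_a,f)$ elsewhere. The words $x^{ij}$ and
$x^{i+1,j}$ are adjacent, and $g$ increases by $\gamma_1$ from the first to the second. The same
holds for $x^{ij}$ and $x^{i,j+1}$ with $\gamma_2$. By conditions~2 and~3, the tiles assigned to
the words $x^{ij}$ form a tiling of $\{0,\dots,s\}^2$.\qed

\medskip
We can now prove the main results.

\begin{Theorem}\label{tiles}
There are an integer $k$ and an algorithm which computes from every tile set $W$ a channel
$\Delta_W$ with the following properties.
\begin{enumerate}
\item[(a)] $M_f(n,t)=\frac27k^n$ for all $n,t\geq1$.
\item[(b)] If $W$ tiles a square of side $n+1$, then $M(n,t)=M_f(n,t)$ for all $t$.
\item[(c)] If $W$ does not tile a square of side $s+1$, then $M(n,t)<M_f(n,t)$ for all $n\geq4s$
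and $t\geq2$.
\end{enumerate}
\end{Theorem}
{\bf Proof:} Let $k=|V(H)|$ and $\Delta_W=\Delta(H,T_W)$. The graphs $H$, $J$ and $F$ are fixed, so
$\Delta_W$ can be computed from $W$. Part (a) is Lemma~\ref{feedback} with $p=7$. Part (b) is
trivial for $t=0$, and otherwise it follows from Lemmas~\ref{grid} and~\ref{direct}. If equality
held in (c), then Lemma~\ref{converse} with $m=2s$ would give a homomorphism
$H^{\square2s}\to T_W$. By Lemma~\ref{grid}, $W$ would tile a square of side $s+1$.\qed

\begin{Theorem}\label{main}
\begin{enumerate}
\item[(a)] No algorithm decides, given $q$ and a $q$-ary channel graph, whether
$M(n,n)<M_f(n,n)$ for some $n$. Among the channel graphs for which such an $n$ exists, the
smallest one is not bounded by any computable function of $q$.
\item[(b)] Fix a sequence $t_n\geq0$ with $t_n\geq2$ for all large $n$, for example $t_n=2$ or
$t_n=\lfloor\tau n\rfloor$ with $\tau>0$. No algorithm decides, given a channel in which different
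inputs may have the same correct output, whether $M(n,t_n)<M_f(n,t_n)$ for some $n$.
\end{enumerate}
\end{Theorem}
{\bf Proof:} By Theorem~\ref{tiles}, the channel $\Delta_W$ satisfies $M(n,t_n)=M_f(n,t_n)$ for all
$n$ if and only if $W$ tiles the plane. Berger's theorem gives (b). For the first statement of (a)
we take $t_n=n$ and apply Lemma~\ref{square}. The numbers $M(n,n)$ and $M_f(n,n)$ can be found by a
finite search, so a computable bound on $n$ would give a decision algorithm.\qed

\section{Regular channel graphs}

The channel graphs of Theorem~\ref{main} are not regular. We now consider the set $\Gamma_r(q)$ of
$(r+1)$-regular channel graphs from \cite{DL20}. Counting output words shows that a zero-error code
has rate at most $1-\log_q(r+1)$. With feedback this volume bound is reached whenever two inputs
have disjoint output sets \cite{S56,DL20}. We show that an encoder with finitely many states and no
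feedback reaches it only in the obvious case.

A \emph{finite-state zero-error code} is a finite directed multigraph with an input on every edge,
such that different paths with the same length, start and end have no common output word. Its rate
is $\log_q\varrho$, where $\varrho$ is the spectral radius of the adjacency matrix $A$. Codes
defined by automata were studied by Meiburg \cite{M24}. The argument of minimal rank below is
classical in symbolic dynamics and in the theory of unambiguous automata \cite{H69,BPR10}.

\begin{Theorem}\label{regular}
Let $\Delta\in\Gamma_r(q)$. A finite-state zero-error code of rate $1-\log_q(r+1)$ exists if and
only if some of the sets $S(x)$ form a partition of the alphabet.
\end{Theorem}
{\bf Proof:} A partition gives a code with one state and $q/(r+1)$ loops. Conversely, take a code
with $(r+1)\varrho=q$. Let $A_x$ be the adjacency matrix of the edges with input $x$, and put
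\[
P_y=\sum_{x:\,y\in S(x)}A_x,\qquad\text{so that}\qquad\sum_yP_y=(r+1)A .
\]
The entries of a product $P_{y_1}\cdots P_{y_l}$ count the paths with given ends which can produce
the output word $y_1\dots y_l$. So they are $0$ or $1$, and the products form a finite semigroup.
If a product of length $l$ were zero, all entries of $((r+1)A)^{lm}$ would be at most $(q^l-1)^m$.
This contradicts $(r+1)\varrho=q$.

Take a product of minimal rank. One of its powers is an idempotent $E\neq0$ of the same rank. This
rank equals the trace of $E$, which is the size of $D=\{w:E_{ww}=1\}$. If $E_{uv}=1$, there is a
unique $w$ with $E_{uw}=E_{wv}=1$. There is also a $w'$ with $E_{uw'}=E_{w'w}=1$. Then $E_{w'v}=1$,
so $w'=w$ and $w\in D$. Hence $E=E'E''$, where $E'$ consists of the columns and $E''$ of the rows
of $E$ with index in $D$.

Put $R_y=E''P_yE'$. Since $E'R_yE''=EP_yE$ has rank at least $|D|$, the matrix $R_y$ is invertible.
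Its power $R_y^m$ is a submatrix of $E(P_yE)^m$, so it has entries $0$ and $1$. Therefore $R_y$ has
finite order. Both $R_y$ and its inverse have nonnegative integer entries, and so $R_y$ is a
permutation matrix. Let $n_x$ be the sum of the first row of $E''A_xE'$. These are nonnegative
integers with
\[
\sum_{x:\,y\in S(x)}n_x=1\quad\text{for every }y .
\]
The sets $S(x)$ with $n_x=1$ form a partition.\qed

\medskip
For a wraparound channel of magnitude $r$, such a partition exists exactly if $r+1$ divides $q$.
This is the case in which the algorithm of \cite{DL20} does not use the feedback.

\section{Conclusions}

The zero-error capacity with feedback is given by a linear program. Nevertheless, one cannot decide
from the channel graph whether feedback ever enlarges a zero-error code.

The algorithms of \cite{DL20} use the feedback only partially, and Theorem~\ref{main}(a) does not
depend on full feedback either. Let $n$ be the first length at which feedback enlarges the
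zero-error codes for $\Delta_W$. We can carry out the first step of the algorithm of
Lemma~\ref{feedback} and continue with an optimal code of length $n-1$ without feedback. This
transmits $M_f(n,n)$ messages. So the question remains undecidable if only the first received
symbol is returned to the sender.

In the language of the R\'enyi--Ulam game, a channel describes which lies are allowed. Codes with
feedback are adaptive strategies, and codes without feedback are lists of questions fixed in
advance. Our result says that one cannot decide from the rules for the lies whether there is a
number of questions for which an adaptive strategy can search a larger set.

We have not shown that equality of the two zero-error \emph{capacities} is undecidable. If $W$
tiles the plane, both capacities of $\Delta_W$ equal $\log k$. If it does not, the ratio
$M(n,n)/M_f(n,n)$ is smaller than $1$ for all large $n$, but we do not know whether it decreases
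exponentially. We also do not know whether a regular channel graph without a partition as in
Theorem~\ref{regular} can have zero-error codes without feedback whose rates tend to the volume
bound.

\end{document}
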